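# A Short Proof of the Regret Bound for UCRL2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaksch, Ortner and Auer (2010) showed that in any Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$, their algorithm UCRL2 has regret at most $34DS\sqrt{AT\log(T/\delta)}$ for all $T>1$, with probability at least $1-\delta$. We give a short proof of this theorem for the unchanged algorithm, with constant 32. The proof sums a single one-step inequality along the trajectory. It needs no optimistic MDP, no solution of an optimality equation, and no logarithmic bound on the number of episodes. We also show that extended value iteration is a contraction in the span seminorm, so that its termination needs no convergence theory. The only outside tools are the Hoeffding–Azuma inequality and optional stopping at a bounded time.

**Keywords:** undiscounted reinforcement learning, Markov decision process, regret, optimism, value iteration

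## 1. Introduction

Let $M$ be an MDP with a set $\mathcal S$ of $S\ge2$ states and a set $\mathcal A$ of $A$ actions. At step $t$ the learner sees the state $s_t$ and picks an action $a_t$. It then receives a reward $r_t\in[0,1]$ with mean $\bar r(s_t,a_t)$ and moves to a state $s_{t+1}$ drawn from $p(\cdot|s_t,a_t)$. Given the past, the law of $(r_t,s_{t+1})$ depends only on $(s_t,a_t)$. The learner knows only $\mathcal S$ and $\mathcal A$.

**Definition 1 (Jaksch et al., 2010)** *Let $T(s'|M,\pi,s)$ be the number of steps that a policy $\pi:\mathcal S\to\mathcal A$ takes to reach $s'$ from $s$. The* diameter *of $M$ is*
$$D:=\max_{s\ne s'}\min_\pi \mathbb E\,[T(s'|M,\pi,s)].$$

Clearly $D\ge1$, and we assume $D<\infty$. Let $\rho^*\in[0,1]$ be the optimal average reward, that is, the largest value of $\lim_n\frac1n\mathbb E[r_1+\dots+r_n]$ over policies and initial states. The *regret* after $T$ steps from the initial state $s_1$ is
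$$\Delta(s_1,T):=\sum_{t=1}^T(\rho^*-r_t).$$

We reprove the main result of Jaksch et al. (2010), their Theorem 2, which bounds the regret of UCRL2.

### 1.1 Relation to Previous Work

The algorithm and the overall plan are due to Jaksch et al. (2010): use optimism, telescope a value function of span at most $D$, and add up the confidence widths. The simplest version of their proof that we know is in Chapter 38 of Lattimore and Szepesvári (2020). It treats a variant with known rewards and exact planning, for a fixed horizon and with an unspecified constant. Both proofs contain two components that we remove.

The first is the average-reward theory of an extended MDP, whose actions include the choice of a plausible model. Jaksch et al. adapt the convergence proof for value iteration in Chapter 9 of Puterman (1994), and then invoke his error bounds. Lattimore and Szepesvári rely on a solution of the optimality equation of the extended MDP. We use only the vector at which the planner stops, and we evaluate policies only in the true MDP. Rescaling that vector gives an inequality for $\rho^*$ itself (Lemma 6). That the planner stops follows from a direct contraction estimate (Proposition 3).

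The second is the bound of order $SA\log T$ on the number of episodes. It needs its own proof, and it produces an additive term that must afterwards be compared with the main term. We observe that every completed episode adds at least 1 to the sum that already controls the confidence widths. Changes of policy can therefore be charged to that sum (Lemma 7).

In addition, one martingale here covers both rewards and transitions, and the original accounting for episodes with failing confidence regions is not needed.

We have not seen the rescaling, the charging argument, or the one-step contraction for the unmodified operator elsewhere. The other ingredients are known.

- A Bellman inequality bounds the average reward (Puterman, 1994) and, through hitting times, the span (compare Bartlett and Tewari, 2009; Lattimore and Szepesvári, 2020).
- The union bound over subsets in Lemma 5 is the argument of Weissman et al. (2003). Confidence events that hold at all times are used, for example, by Fruit et al. (2020) and Bourel et al. (2020).
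- The upper bound in Lemma 7 is inequality (20) of Jaksch et al., with a telescoping sum in place of their induction.
- Formula (5) expresses the maximization procedure of Strehl and Littman (2008), and is also familiar from robust optimization.

Two results are close to Proposition 3. Boone and Zhang (2024, Lemma 15) bound the speed of extended value iteration using the mass it puts on the best state, by comparing the iterates with an optimal bias vector. Fruit et al. (2018) obtain a span contraction by modifying the confidence sets.

Other simple analyses concern different settings, such as uniformly ergodic MDPs (Ortner, 2020) and episodic MDPs (Neu and Pike-Burke, 2020). Sharper bounds are known for other algorithms, with longer proofs (Fruit et al., 2020; Boone and Zhang, 2024; Zamir et al., 2026).

## 2. Results

Let UCRL2 be run with confidence parameter $\delta\in(0,1)$. All logarithms are natural.

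**Theorem 2** *With probability at least $1-\delta$, for all initial states $s_1$ and all $T>1$, the regret of* UCRL2 *satisfies*
$$\Delta(s_1,T)\le 32\,DS\sqrt{AT\log(T/\delta)}.$$

This is Theorem 2 of Jaksch et al. (2010) with 32 in place of 34. We show that the failure probability is at most $\delta/S$ for each initial state. The statement therefore holds for all initial states at once, however the runs are coupled.

## 3. The UCRL2 Algorithm

For $u\in\mathbb R^{\mathcal S}$ write $\operatorname{sp}(u):=\max u-\min u$ and $q\cdot u:=\sum_s q(s)u(s)$. UCRL2 works in episodes $k=1,2,\dots$. Episode $k$ starts at step $t_k$ and has three parts.

**Estimation.** Let $N_k(s,a)$ be the number of visits to $(s,a)$ before step $t_k$, and put $n_k(s,a):=\max\{1,N_k(s,a)\}\le t_k$. Let $\hat r_k(s,a)$ and $\hat p_k(\cdot|s,a)$ be the empirical mean reward and transition frequencies, both zero for an unvisited pair. The confidence radii are
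$$d'_k(s,a):=\sqrt{\frac{7\log(2SAt_k/\delta)}{2n_k(s,a)}},\qquad d_k(s,a):=\sqrt{\frac{14S\log(2At_k/\delta)}{n_k(s,a)}}.\tag{1}$$
Let $\mathcal P_k(s,a)$ be the set of distributions $q$ with $\|q-\hat p_k(\cdot|s,a)\|_1\le d_k(s,a)$. We write $M\in\mathcal M_k$ if all pairs satisfy
$$|\bar r(s,a)-\hat r_k(s,a)|\le d'_k(s,a)\quad\text{and}\quad p(\cdot|s,a)\in\mathcal P_k(s,a).$$
An unvisited pair has $d'_k>1$ and $d_k>2$, so it always satisfies both conditions.

**Planning.** Put $\tilde r_k:=\min\{1,\hat r_k+d'_k\}$ and
$$(\mathcal L_ku)(s):=\max_a\Big\{\tilde r_k(s,a)+\max_{q\in\mathcal P_k(s,a)}q\cdot u\Big\}.\tag{2}$$
*Extended value iteration* starts from $u=0$ and replaces $u$ by $\mathcal L_ku$ until
$$\operatorname{sp}(\mathcal L_ku-u)<1/\sqrt{t_k}.\tag{3}$$
For the final $u$, let $\tilde\pi_k(s)$ be a maximizing action in (2), with ties broken by any fixed rule.

**Execution.** Follow $\tilde\pi_k$ until the pair $(s,a)$ about to be played has already been played $n_k(s,a)$ times in this episode. Then start the next episode.

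### 3.1 Convergence of Extended Value Iteration

The algorithm is well defined only if (3) is eventually met. This holds because the optimistic choice of $q$ acts like a discount factor.

**Proposition 3** *Let $\eta(s,a):=\min\{1,d_k(s,a)/2\}$ and $\eta:=\min_{s,a}\eta(s,a)>0$. For all $u,u'\in\mathbb R^{\mathcal S}$,*
$$\operatorname{sp}(\mathcal L_ku-\mathcal L_ku')\le(1-\eta)\operatorname{sp}(u-u').\tag{4}$$
*In particular, extended value iteration terminates.*

**Proof** Let $Q(s,a)$ be the set of vectors $\mu$ with $0\le\mu\le\hat p_k(\cdot|s,a)$ and total mass $1-\eta(s,a)$. A distribution $q$ lies in $\mathcal P_k(s,a)$ if and only if $q\ge\mu$ for some $\mu\in Q(s,a)$. Indeed, if $\eta(s,a)=1$, both conditions always hold. Otherwise $\hat p:=\hat p_k(\cdot|s,a)$ is a distribution, and the claim follows from $\|q-\hat p\|_1=2-2\sum_{s'}\min\{q(s'),\hat p(s')\}$. The remaining mass $q-\mu$ is best placed where $u$ is largest, so
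$$\max_{q\in\mathcal P_k(s,a)}q\cdot u=\eta(s,a)\max u+\max_{\mu\in Q(s,a)}\mu\cdot u.\tag{5}$$

Adding constants to $u$ and $u'$ changes neither side of (4), so assume $\max u=\max u'=0$. Then the first term on the right of (5) vanishes for both vectors, and $\alpha:=\min(u-u')\le0\le\max(u-u')=:\beta$. Each $\mu$ has mass at most $1-\eta$, so $\mu\cdot u-\mu\cdot u'$ lies in $[(1-\eta)\alpha,(1-\eta)\beta]$. Taking maxima over $\mu$ and $a$ shows that every entry of $\mathcal L_ku-\mathcal L_ku'$ lies in the same interval. This proves (4). Hence each iteration multiplies the left side of (3) by at most $1-\eta$. ■

## 4. Analysis of UCRL2 (Proof of Theorem 2)

Fix the initial state. Section 4.1 shows that with high probability $M\in\mathcal M_k$ for all $k$. Section 4.2 derives a one-step inequality for such episodes. Section 4.3 bounds a sum that controls both the errors in this inequality and the number of episodes. Section 4.4 adds up the inequality over time.

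We use the following concentration bound (see Cesa-Bianchi and Lugosi, 2006, Lemma A.7).

**Lemma 4 (Hoeffding, 1963; Azuma, 1967)** *Let $Y_1,\dots,Y_n$ take values in $[0,c]$ and be adapted to a filtration $(\mathcal F_i)_{i\ge0}$. For all $x>0$,*
$$\mathbb P\Big\{\sum_{i=1}^n\big(\mathbb E[Y_i|\mathcal F_{i-1}]-Y_i\big)>x\Big\}\le\exp\Big(-\frac{2x^2}{nc^2}\Big).$$

### 4.1 The Confidence Regions

**Lemma 5** *With probability at least $1-\frac{\delta}{2S}$, we have $M\in\mathcal M_k$ for all $k$.*

**Proof** Generate the process by drawing in advance, for each pair $(s,a)$, independent outcomes $(r,s')$ for its successive visits. Fix a pair and $n\ge1$. By Lemma 4, the average of a $[0,1]$-valued function over the first $n$ outcomes falls more than $\sqrt{y/(2n)}$ below its mean with probability at most $e^{-y}$. Apply this

- to $r$ and $1-r$, with $y=7\log(2SAn/\delta)$, and
- to the indicator of $s'\in U$ for each $U\subseteq\mathcal S$, with $y=7S\log(2An/\delta)$.

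The probability that any of these deviations occurs, for any pair and any $n$, is at most
$$SA\sum_{n\ge1}\bigg[2\Big(\frac{\delta}{2SAn}\Big)^7+2^S\Big(\frac{\delta}{2An}\Big)^{7S}\bigg]\le SA\sum_{n\ge1}\frac{2\delta}{64S^2An^2}<\frac{\delta}{2S},$$
where we used $64^S\ge64S^2$. Suppose that none occurs. For a pair visited before episode $k$, take $n=N_k(s,a)\le t_k$. Since $\|p-\hat p\|_1=2\max_U(p(U)-\hat p(U))$ for any two distributions, both estimates are within the radii (1). ■

### 4.2 A One-Step Inequality for Episodes with $M\in\mathcal M_k$

Define
$$b_k(s,a):=D\,d_k(s,a)+2d'_k(s,a)+1/\sqrt{t_k}.$$

**Lemma 6** *If $M\in\mathcal M_k$, there is a function $w_k:\mathcal S\to[0,D]$, determined by $M$ and the history at the start of episode $k$, such that for every $s$ and $a=\tilde\pi_k(s)$,*
$$\rho^*+w_k(s)\le\bar r(s,a)+p(\cdot|s,a)\cdot w_k+b_k(s,a).\tag{6}$$

**Proof** Let $u$ be the final iterate, shifted so that $\min u=0$. The shift changes neither $\mathcal L_ku-u$ nor the maximizers in (2). Put $g:=\max(\mathcal L_ku-u)$. Since $\tilde r_k>0$, evaluating at a zero of $u$ shows that $g>0$. As $M\in\mathcal M_k$, every pair $(s,a)$ satisfies
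$$\bar r(s,a)+p(\cdot|s,a)\cdot u\le(\mathcal L_ku)(s)\le u(s)+g.$$
Thus, in a separate run of any policy in $M$ from any state, $\sum_{t\le n}r_t+u(s_{n+1})-gn$ is a supermartingale. For each bounded stopping time $\tau$ of that run,
$$\mathbb E\Big[\sum_{t\le\tau}r_t\Big]+\mathbb E[u(s_{\tau+1})]\le u(s_1)+g\,\mathbb E[\tau].\tag{7}$$
Both terms on the left are nonnegative, and we drop each in turn.

Dropping the second term, with $\tau=n\to\infty$, gives $\rho^*\le g$. Next, start at a zero of $u$, and follow a policy that reaches a given state $s$ after $\sigma$ steps, where $\mathbb E[\sigma]\le D$. Dropping the first term, with $\tau=\min\{\sigma,n\}$, gives $u(s)\,\mathbb P\{\sigma\le n\}\le gD$. Letting $n\to\infty$ gives $u(s)\le gD$.

So $\theta:=\rho^*/g$ lies in $[0,1]$, and $w_k:=\theta u$ takes values in $[0,\rho^*D]\subseteq[0,D]$. Fix $s$ and $a=\tilde\pi_k(s)$, and let $q$ attain the inner maximum in (2). By (3),
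$$g+u(s)\le\tilde r_k(s,a)+1/\sqrt{t_k}+q\cdot u.$$
Multiplying by $\theta$ and using $\theta\le1$, we get
$$\rho^*+w_k(s)\le\tilde r_k(s,a)+1/\sqrt{t_k}+q\cdot w_k.$$
Here $\tilde r_k(s,a)\le\bar r(s,a)+2d'_k(s,a)$. Also, $q$ and $p:=p(\cdot|s,a)$ are both distributions in $\mathcal P_k(s,a)$, so
$$(q-p)\cdot w_k=(q-p)\cdot\big(w_k-\tfrac D2\mathbf 1\big)\le\|q-p\|_1\tfrac D2\le D\,d_k(s,a).$$
This proves (6). ■

For episodes with $M\notin\mathcal M_k$ we set $w_k:=0$.

### 4.3 Summing over Episodes

Fix $T$. Let $m$ be the episode containing step $T$, and let $v_k(s,a)$ count the visits to $(s,a)$ in episode $k$ up to step $T$. Put
$$W:=\sum_{k=1}^m\sum_{s,a}\frac{v_k(s,a)}{\sqrt{n_k(s,a)}}.$$

**Lemma 7** *We have $\frac m2\le W\le\frac52\sqrt{SAT}$.*

**Proof** In each episode $k<m$ some pair has $v_k=n_k$, and it contributes $\sqrt{n_k}\ge1$ to $W$. The first step alone contributes 1. Hence $W\ge\max\{1,m-1\}\ge m/2$.

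For every pair, both $N_k$ and $v_k$ are at most $n_k$. Therefore
$$\frac{v_k}{\sqrt{n_k}}=\frac{\sqrt{N_k+v_k}+\sqrt{N_k}}{\sqrt{n_k}}\Big(\sqrt{N_k+v_k}-\sqrt{N_k}\Big)\le\frac52\Big(\sqrt{N_k+v_k}-\sqrt{N_k}\Big).$$
Summed over $k$, the right side telescopes to $\frac52\sqrt{N(s,a)}$, where $N(s,a)$ counts all visits up to step $T$. By the Cauchy–Schwarz inequality, $\sum_{s,a}\sqrt{N(s,a)}\le\sqrt{SAT}$. ■

### 4.4 Completing the Proof

For $T>1$ put $C_T:=D\sqrt{S\log(T/\delta)}$, and note that $C_T\ge D\sqrt{2\log2}>1.17\,D$. We have to show that $\Delta(s_1,T)\le32\,C_T\sqrt{SAT}$.

Let $k(t)$ be the episode containing step $t$, and let $\mathcal F_{t-1}$ be the history up to the observation of $s_t$. This history determines $k(t)$, $a_t$ and $w_{k(t)}$. Define
$$Y_t:=r_t+w_{k(t)}(s_{t+1})\in[0,2D],\qquad X_t:=\mathbb E[Y_t|\mathcal F_{t-1}]-Y_t.$$
By Lemma 4, the inequality
$$\sum_{t=1}^TX_t\le2C_T\sqrt{SAT}\tag{8}$$
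fails with probability at most $(\delta/T)^{2S^2A}\le\delta/(2ST^2)$. Summing over $T\ge2$ and using Lemma 5, we find that with probability at least $1-\delta/S$, (8) holds for all $T>1$ and $M\in\mathcal M_k$ for all $k$. Assume this from now on.

If $T<2SA$, then $\Delta(s_1,T)\le T\le\sqrt{2SAT}$ and we are done. Otherwise, for $k\le m$ both logarithms in (1) are at most $2\log(T/\delta)$. Using $S\ge2$, $D\ge1$ and $n_k\le t_k$, we obtain
$$b_k(s,a)\le\frac{\sqrt{28}\,C_T+\sqrt{14}\,C_T+1}{\sqrt{n_k(s,a)}}\le\frac{10\,C_T}{\sqrt{n_k(s,a)}}.$$
At $(s,a)=(s_t,a_t)$ and $k=k(t)$, the first two terms on the right of (6) add up to $\mathbb E[Y_t|\mathcal F_{t-1}]=X_t+r_t+w_k(s_{t+1})$. Hence, for $t\le T$,
$$\rho^*-r_t\le w_k(s_{t+1})-w_k(s_t)+\frac{10\,C_T}{\sqrt{n_k(s_t,a_t)}}+X_t.$$
Sum over $t$. Within each episode the differences of $w_k$ telescope to at most $D\le C_T$. By Lemma 7 and (8),
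$$\Delta(s_1,T)\le C_T\,m+10\,C_TW+\sum_{t=1}^TX_t\le12\,C_TW+2C_T\sqrt{SAT}\le32\,C_T\sqrt{SAT}.$$
A union bound over the $S$ initial states proves Theorem 2. ■

**Remark 8** Jaksch et al. (2010) restrict the optimistic rewards to $[0,1]$ in their Figure 1, but use $\hat r_k+d'_k$ without truncation in their equation (5). The proof above covers both readings, because the rescaling in Lemma 6 needs no upper bound on $g$. It also covers any planner that returns a vector satisfying (3) together with its greedy policy.

## 5. Open Problems

Charging the changes of policy to $W$ costs a term of order $D\sqrt{SAT}$. This is harmless in Theorem 2, but it exceeds the lower bound of order $\sqrt{DSAT}$ of Jaksch et al. (2010). It would be interesting to find a comparably short analysis of an algorithm that matches that lower bound. Also, Proposition 3 relies on the shape of the $L^1$ ball. We do not know an equally direct argument for confidence regions defined by relative entropy.
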